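\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ws}{w^\star}
\newcommand{\vs}{v^\star}
\newcommand{\ts}{t^\star}
\newcommand{\rs}{r^\star}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}

\title{A Square-Root Law for Error Resistance at Small Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data has a large margin, hinge loss minimization can learn an almost perfect classifier from adversarially corrupted labels. We ask how much of this survives when the margin is small. Suppose that the data comes from an unknown logconcave distribution from which a slab of probability $\omega$ around the decision boundary is missing, and that each class has constant probability. We show that gradient descent on the hinge loss, switching from the given labels to its own predictions, reaches any error $\eps$ in time $\mathrm{poly}(d,1/\omega,1/\eps)$ when a $c\sqrt\omega$ fraction of the labels is flipped. The square root is optimal. If a $K\sqrt\omega$ fraction is flipped, statistical query algorithms need complexity $d^{\Omega(K)}$ to bring the error below nine tenths of the noise rate, although polynomially many samples determine the classifier at every noise rate below $1/2$.
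\end{abstract}

\section{Introduction}

An adversary who flips an $\eta$ fraction of the labels can usually force error $\Omega(\eta)$ on the clean distribution, simply by labeling the data with a slightly rotated halfspace. Talwar~\cite{Tal20} showed that a margin defeats this attack. For near isotropic logconcave classes in the $d$-dimensional unit ball, separated by a margin of order $\log(1/\eps)/\sqrt d$, the hinge loss minimizer has error $\eps$ even when $\eta$ is a constant. We use the term \emph{error resistance} for guarantees of this kind, in which the error is far below the noise rate.

At this scale a one-dimensional projection of the data has standard deviation $1/\sqrt d$, which Talwar calls the trivial margin. His logconcave theorem and its extensions~\cite{She25,ZS25} therefore apply to classes that are many standard deviations apart, and the required separation grows with the desired accuracy. Classes that almost touch are not covered. This suggests a first question: \emph{How small a margin suffices for error resistance at noise rate $\eta$?}

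A natural guess is that the gap between the classes must have probability at least $\eta$, since otherwise the adversary can move the apparent boundary out of the gap. On the other hand, flipping labels does not fill the gap, and an exhaustive search would still find it. So there is a second question: \emph{Is the limit of error resistance statistical or computational, and do simple loss minimization methods reach it?}

We answer both questions for logconcave distributions with a gap. The guess is off by a square.

\begin{thm}[Informal]\label{thm:informal}
Let the data be drawn from an arbitrary logconcave distribution on $\R^d$, conditioned to avoid a slab of small probability $\omega$. Label each point by its side of the slab, and suppose that both sides have constant probability. An adversary flips an $\eta$ fraction of the labels.
\begin{enumerate}[nosep]
\item If $\eta\le c\sqrt\omega$, then self-training with the hinge loss reaches any error $\eps$ in time $\mathrm{poly}(d,1/\omega,1/\eps)$.
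\item If $\eta=K\sqrt\omega\le1/4$ with $C\le K\le d^{1/3}$, then every statistical query algorithm that reaches error $0.9\eta$ has complexity $d^{\Omega(K)}$.
\item With unbounded computation, $\mathrm{poly}(d,1/\omega,1/\eps)$ samples suffice for every fixed $\eta<1/2$.
\end{enumerate}
\end{thm}

In the scaling of~\cite{Tal20}, a margin $\gamma$ corresponds to $\omega=\Theta(\gamma\sqrt d)$. Thus the margin needed for efficient error resistance is of order $\eta^2/\sqrt d$, whatever the target error. For example, a gap of probability $1/d$ protects against $c/\sqrt d$ label noise. The adversary can then flip about $\sqrt d$ labels for each point missing from the gap.

\subsection{Results and Techniques}

The algorithm uses the given labels only to get within angle $O(\sqrt\omega)$ of the target $\ws$. It then discards them and takes gradient steps on the hinge loss, labeling each point by the current classifier.

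Like that of~\cite{Tal20}, our analysis concerns gradients and \emph{pancakes}, which are thin slabs orthogonal to the current vector $w$. With self-assigned labels, the gradient of the hinge loss at scale $s$ is proportional to the difference of the first moments of two adjacent pancakes of width $s$. We introduce a \textbf{smooth pancakes condition}, whose main requirement is that this difference would be $O(s^2)$ if there were no gap. It holds for logconcave distributions, including uniform distributions on convex bodies, and it is preserved under mixing.

Our \textbf{Missing Pancake Lemma} computes the effect of the gap. The absent points would have pushed $w$ away from $\ws$, so their absence pulls $w$ towards it. This pull has strength $\Omega(\omega)$ even when the angle between $w$ and $\ws$ is much larger than the gap, provided that it is smaller than a constant times $s$. The pull beats the $O(s^2)$ drift as long as $s\le c\sqrt\omega$, which explains the square root. Once $w$ is well inside the gap, logconcavity shows that the gradient at a finer scale can be small only if the error is small.

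For the lower bound, we hide the gap in a random direction and add a smooth perturbation that restores the low-degree moments. The difficulty is to keep the density logconcave, because the perturbation varies quickly along the direction that the labels reveal. We give the density a sharp ridge in that direction. The curvature of the ridge absorbs the perturbation when $\omega\ll\eta^2$.

Our model requires the two classes to be cut from one distribution, so it does not contain the large-margin mixtures of~\cite{Tal20}. We do not determine the complexity when $\eta/\sqrt\omega$ is a large constant. The restriction to label noise is necessary: an adversary who can also insert an $\omega$ fraction of points can refill the gap.

Section~\ref{sec:prelim} defines the condition and the algorithm, and Section~\ref{sec:missing} analyzes the algorithm deterministically. Sections~\ref{sec:smooth} and~\ref{sec:emp} verify the hypotheses of this analysis, and Section~\ref{sec:app} derives the learning guarantees. Section~\ref{sec:lower} proves the lower bound.

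\subsection{Related Work}

Shen~\cite{She25} extended Talwar's result to a constant rate of malicious noise by reweighting the examples. Later work treats sparse halfspaces~\cite{ZS25}, multiclass classifiers~\cite{AZ26} and margin tradeoffs for outlier removal~\cite{Li26}. This line of work concerns margins above the trivial one. Without a margin, error $O(\eta)+\eps$ is achievable under logconcave distributions for homogeneous halfspaces~\cite{ABL17,DKTZ20}; see~\cite{DKM26,Zhe26} for general halfspaces. Our use of the given labels (Lemma~\ref{lem:labels}) follows the localization idea of~\cite{ABL17} and the gradient argument of~\cite{DKTZ20}. Ji et al.~\cite{Ji22} use a related Lipschitz condition to analyze logistic regression.

The model of a missing slab was studied by Cao and Vempala~\cite{CV23}. They find the slab in polynomial time, without labels, when the distribution is an affine image of a product of identical symmetric logconcave factors and the slab is removed from one factor. Our algorithm needs no such structure. Our lower bound shows that, for statistical query algorithms, their result cannot extend to all logconcave distributions.

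The hinge loss with self-assigned labels is the unlabeled part of the transductive SVM objective~\cite{Joa99,CZ05}. Ben-David et al.~\cite{BLPS09} study the consistency of low-density separators. Self-training has been analyzed for rotationally symmetric mixtures~\cite{FZCG22} and under random label noise~\cite{Das24}. Our lower bound is in the model of Kearns~\cite{Kea98}. It uses the correlation method of~\cite{FGRVX17} and the hidden direction framework of~\cite{DKS17}.

\section{Preliminaries}\label{sec:prelim}

We work with homogeneous classifiers on $\R^D$, $D\ge2$. A bias is handled by appending a coordinate equal to $1$. Let $\nu$ be a distribution, $\ws$ a unit vector and $\gamma>0$. We write
\[
S=\{x:|\ws\cdot x|\le\gamma\},\qquad \omega=\nu(S),\qquad \mu=\nu(\,\cdot\mid S^c),\qquad y=\sign(\ws\cdot x).
\]
The error of $w$ is $\err(w)=\mu(y\,w\cdot x\le0)$.

\medskip\noindent\textbf{Error model:} The points $x_1,\dots,x_n$ are drawn independently from $\mu$. An adversary sees all of them and changes at most $\eta n$ labels, producing $\tilde y_1,\dots,\tilde y_n$. The learner is given $\omega$.

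\medskip\noindent\textbf{Smooth Pancakes Condition:} For a unit vector $w$ and an interval $I$, the pancake $P_w(I)$ is the set $\{x:w\cdot x\in I\}$.

\begin{defn}
Let $L\ge2$. The pair $(\nu,\ws)$ has \emph{$L$-smooth pancakes} if $\E_\nu(v\cdot x)^4\le L$ for all unit $v$, and the following hold for all unit $v$ and all unit $w$ within angle $1/L$ of $\ws$.
\begin{enumerate}[label=\textup{(P\arabic*)},nosep]
\item $\nu(P_w(I)\cap\{|v\cdot x|\ge R\})\le L|I|e^{-R/L}$ for all intervals $I\subseteq[-1/L,1/L]$ and all $R\ge0$.
\item If $v\perp w$, there is a sign $\sigma$ such that $\nu(P_w(I)\cap\{1/L\le\sigma\,v\cdot x\le L\})\ge|I|/L$ for all such $I$.
\item $\big\|\int_{P_w([0,s])}x\,d\nu-\int_{P_w([-s,0])}x\,d\nu\big\|\le Ls^2$ for $0<s\le1/L$.
\end{enumerate}
\end{defn}

Through the end of Section~\ref{sec:missing} we assume this condition and that $\omega\le1/L^2$. The letters $c,C$ denote positive constants that depend only on $L$ and may change from line to line. Conditions (P1) and (P2) give $2\gamma/L\le\omega\le2L\gamma$, and in particular $\gamma\le1/(2L)$. Integrating (P1) gives
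\begin{equation}\label{eq:tail}
\int_{P_w(I)\cap\{|v\cdot x|\ge R\}}\big(1+(v\cdot x)^2\big)\,d\nu\le C|I|e^{-cR}.
\end{equation}

\medskip\noindent\textbf{Coordinates:} Given a unit vector $w$ at angle $\theta\in(0,1/L]$ from $\ws$, write $\ws=w\cos\theta+v\sin\theta$ with $v\perp w$ a unit vector. Thus $v$ is the direction in which $w$ should move. Let $\vs=v\cos\theta-w\sin\theta$, which is orthogonal to $\ws$. We abbreviate $t=w\cdot x$, $r=v\cdot x$, $\ts=\ws\cdot x$ and $\rs=\vs\cdot x$, so that
\begin{equation}\label{eq:coord}
\ts=t\cos\theta+r\sin\theta,\qquad t=\ts\cos\theta-\rs\sin\theta,\qquad r=\ts\sin\theta+\rs\cos\theta.
\end{equation}

\medskip\noindent\textbf{The algorithm:} Fix $\eps\in(0,1]$ and set $\delta=(\omega\eps)^5$ and $T=\lceil\delta^{-2}\rceil$. A \emph{step} from a unit vector $w$, with labels $\ell_i$ and scale $s$, computes
\[
g=\frac1n\sum_i\ell_i\,x_i\,\one\{|w\cdot x_i|\le s\}
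\]
and moves to the unit vector in the direction of $w+\delta g^\perp$, where $g^\perp$ is the component of $g$ orthogonal to $w$. A \emph{self-training step} uses $\ell_i=\sign(w\cdot x_i)$. In that case $-g/s$ is the gradient of the hinge loss $\frac1n\sum_i(1-\ell_i\,w\cdot x_i/s)_+$. For other labels it is the gradient of the hinge loss truncated at $2$. The algorithm uses two small constants $\kappa_0,\kappa$.
\begin{enumerate}[label=\textbf{Stage \arabic*.},start=0,leftmargin=*,nosep]
\item Minimize $\frac1n\sum_i(1-\tilde y_i\,w\cdot x_i/\kappa_0)_+$ over $\|w\|\le1$, and normalize the result.
\item Take $T$ steps with the labels $\tilde y_i$ at scale $\kappa\sqrt\omega$.
\item Take $T$ self-training steps at scale $\kappa\sqrt\omega$.
\item Take self-training steps at scale $\omega/(4L)$. Output the first $w$ at which $\|g\|\le\eps/2$.
\end{enumerate}

\medskip\noindent\textbf{Accurate samples:} We need only the following property of the points.
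\begin{defn}
Points $x_1,\dots,x_n\notin S$ are \emph{$\delta$-accurate} if, for every intersection $A$ of at most three open or closed affine halfspaces, the empirical averages of $\one_A$, $x\one_A$ and $xx^\top\one_A$ are within $\delta$ of their expectations under $\mu$, in Euclidean or Frobenius norm.
\end{defn}

\section{The Missing Pancake Lemma}\label{sec:missing}

The population version of the self-training direction is
\[
G_s(w)=\E_\mu\big[\sign(w\cdot x)\,x\,\one\{|w\cdot x|\le s\}\big].
\]
We write it as the contribution of $\nu$, which nearly vanishes by smoothness, minus the contribution of $S$.

\begin{lem}[Missing Pancake Lemma]\label{lem:missing}
If $2\gamma\le s\le1/L$ and $0<\theta\le s/L$, then
\[
v\cdot G_s(w)\ge c\min(\theta,\gamma)-C\Big(s^2+\frac{\gamma\theta}{s}\Big).
\]
\end{lem}
\begin{proof}
By the definition of $\mu$,
\[
(1-\omega)\,v\cdot G_s(w)=\int_{|t|\le s}\sign(t)\,r\,d\nu-\int_{S\cap\{|t|\le s\}}\sign(t)\,r\,d\nu .
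\]
The first integral is at least $-Ls^2$ by (P3). In the second, substitute $r=\ts\sin\theta+\rs\cos\theta$. The term with $\ts$ contributes at most $\gamma\omega\le Cs^2$ in absolute value. Since $\cos\theta$ and $1-\omega$ lie in $[1/2,1]$, it remains to bound from below the integral over $S$ of
\begin{equation}\label{eq:three}
-\sign(t)\,\rs\,\one\{|t|\le s\}=(\sign\ts-\sign t)\,\rs\,\one\{|t|\le s\}\;-\;\sign(\ts)\,\rs\;+\;\sign(\ts)\,\rs\,\one\{|t|>s\}.
\end{equation}

The second term of~\eqref{eq:three} has integral at least $-L\gamma^2$, by (P3) at $\ws$. For the third, a point of $S$ with $|t|>s$ has $|\rs|\ge(s-\gamma)/\theta\ge s/(2\theta)$. By~\eqref{eq:tail} at $\ws$, its integral is at most $C\gamma e^{-cs/\theta}\le C\gamma\theta/s$ in absolute value.

The first term is nonnegative almost everywhere. Indeed, if $t$ and $\ts$ have opposite signs, then $\rs$ has the sign of $\ts$ by~\eqref{eq:coord}. Let $\sigma$ be the sign given by (P2) for $\ws,\vs$, and consider the points with
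\[
1/L\le\sigma\rs\le L,\qquad 0<\sigma\ts<\min(\gamma,\sin\theta/L).
\]
They lie in $S$ and have measure at least $c\min(\theta,\gamma)$. By~\eqref{eq:coord} they satisfy $-s\le-L\theta\le\sigma t<0$, so on them the first term equals $2|\rs|\ge2/L$. Adding the three bounds proves the lemma.
\end{proof}

We need two companion lemmas. The first shows that the true labels lead into the range of Lemma~\ref{lem:missing}.

\begin{lem}\label{lem:labels}
If $0<s,\theta\le1/L$, then $\E_\mu[y\,r\,\one\{|t|\le s\}]\ge c\min(\theta,s)-C(s^2+\gamma)$.
\end{lem}
\begin{proof}
By~\eqref{eq:tail}, $\int_S|r|\,d\nu\le C\gamma$, so it suffices to prove the bound with $\nu$ in place of $\mu$. Write $yr=\sign(t)\,r+(y-\sign t)\,r$. By (P3), the first term integrates over $\{|t|\le s\}$ to at least $-Ls^2$. The second is nonnegative almost everywhere by~\eqref{eq:coord}. With $\sigma$ given by (P2) for $w,v$, it is at least $2/L$ on the set where $1/L\le\sigma r\le L$ and $0<-\sigma t<\min(s,\sin\theta/L)$. This set has measure at least $c\min(\theta,s)$.
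\end{proof}

The second shows that, deep inside the gap, the gradient controls the error. This is the only place in this section where logconcavity is used. We allow a logconcave measure to be supported on an affine subspace.

\begin{lem}\label{lem:inside}
Suppose that $\nu$ is logconcave. There is a constant $c_1>0$ such that if $s\le\gamma/2$ and $0<\theta\le c_1s$, then
\[
\max\Big(\tfrac34\err(w),\ \tfrac15\,\mu(|t|\le s)\Big)\le v\cdot G_s(w)\le C\theta .
\]
\end{lem}
\begin{proof}
For $j=\pm1$, let $\nu_j$ be the image under $x\mapsto jx$ of the restriction of $\nu$ to $\{j\,\ws\cdot x>\gamma\}$. It is a logconcave measure on $\{\ts>\gamma\}$. Since $\sign(w\cdot x)x$ is even in $x$,
\begin{equation}\label{eq:classes}
(1-\omega)\,v\cdot G_s(w)=\sum_j\int_{|t|\le s}\sign(t)\,r\,d\nu_j,\qquad(1-\omega)\err(w)=\sum_j\nu_j(t\le0).
\end{equation}
Set $R=L+2$ and
\[
B_j(a)=\int_{a-s<t\le a}(r+R)_+\,d\nu_j .
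\]
The function $B_j$ is logconcave by Pr\'ekopa's theorem~\cite{Pre73}, which states that marginals of logconcave functions are logconcave.

If $\ts>\gamma$ and $t\le s$, then~\eqref{eq:coord} gives $r\ge\gamma/(2\theta)\ge R$ for small $c_1$. Hence~\eqref{eq:tail} implies
\begin{equation}\label{eq:Bs}
B_j(s)\le Cs\,e^{-c\gamma/\theta}.
\end{equation}
By (P2) at $\ws$, the points with $\gamma<\ts<\gamma+s/2$ and $|\rs|\le L$ have $\nu_j$-measure at least $s/(2L)$. They satisfy $r+R\ge1$ and $|t-\ts|\le(L+1)\theta<s/4$. So $B_j(a_1)\ge s/(2L)$ for $a_1=\gamma+3s/4$.

For small $c_1$ we conclude that $B_j(s)/B_j(a_1)\le e^{-c\gamma/\theta}$. As $0<a_1-s\le\gamma$, logconcavity gives
\[
B_j(a-s)\le e^{-cs/\theta}B_j(a)\le\tfrac14B_j(a)\qquad\text{for all }a\le s.
\]
Let $B=\sum_jB_j(s)$. On $\{t\le s\}$ we have $1\le(r+R)/2\le r\le r+R$. Therefore the first sum in~\eqref{eq:classes} lies between $B/2-B/4=B/4$ and $B$. The second sum is at most $\sum_j\sum_{i\ge0}B_j(-is)\le B/3$, and $(1-\omega)\mu(|t|\le s)\le5B/4$. Finally, $B\le C\theta$ by~\eqref{eq:Bs}.
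\end{proof}

\begin{remark}
Suppose that $w$ is a fixed point of retraining: it is a critical point, on the sphere, of the population hinge loss for its own labels. Then $v\cdot G_s(w)=0$. For $s=\kappa\sqrt\omega$ and small $\kappa$ and $\omega$, Lemma~\ref{lem:missing} shows that there is no such point with $Cs^2\le\theta\le cs$. This statement does not depend on the optimization method.
\end{remark}

The three lemmas combine into the following deterministic theorem.

\begin{thm}\label{thm:det}
For every $L$ there are positive constants $\kappa_0,\kappa,c_0,K$ with the following property. Suppose that $(\nu,\ws)$ has $L$-smooth pancakes, that $\omega\le c_0$, that the points are $\delta$-accurate, and that an $\eta\le c_0\sqrt\omega$ fraction of the labels is flipped.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $\nu$ is logconcave, the algorithm halts within $3T$ steps and its output has error at most $\eps$.
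\item For general $\nu$, replace Stage 3 by $T$ self-training steps at scale $K\omega$. The final vector is then within angle $C\omega^2$ of $\ws$.
\end{enumerate}
\end{thm}
\begin{proof}
We choose $c_0$ last, so $\omega$ and $\eta/\sqrt\omega$ may be taken small compared with all other constants.

We first study a single step. Accuracy bounds the empirical second moment in every direction by $C$, so $\|g\|\le C$. A step therefore changes the angle by at most $C\delta$. Normalizing a vector of length at least $1$ does not increase its distance to $\ws$, so the new vector $w'$ satisfies
\[
\|w'-\ws\|^2\le\|w-\ws\|^2-2\delta\sin\theta\,(v\cdot g)+C\delta^2 .
\]
Call the step \emph{productive} if $\theta\,(v\cdot g)\ge\delta/\omega=\omega^4\eps^5$. A productive step decreases the squared distance by at least $2\delta^2$, so from an angle at most $1/L$ there cannot be $T$ of them in a row. This gives the following principle.
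\begin{quote}
$(\ast)$ Let $C\delta\le a$ and $2a\le b\le1/L$. If every step from an angle in $[a,b]$ is productive, then $T$ steps from an angle at most $b$ end at an angle at most $2a$.
\end{quote}
Indeed, the angle decreases until it is below $a$, and after that it cannot exceed $2a$.

\medskip\noindent\textbf{Stage 0.} Consider the loss of $\ws$. The correctly labeled points contribute at most $C\kappa_0+\delta$ by (P1). The flipped points contribute at most $\eta+C\sqrt\eta/\kappa_0$ by Cauchy--Schwarz. So the minimizer $w$ has loss at most $C\kappa_0<1$, and in particular is nonzero. The hinge loss dominates the $0$-$1$ loss, so $\sign(w\cdot x)$ differs from $y$ on a set of $\nu$-measure at most $C\kappa_0+\eta+2\delta+\omega\le C\kappa_0$.

Write $w/\|w\|=\ws\cos\theta-\vs\sin\theta$ with $\theta\in[0,\pi]$ and $\vs\perp\ws$ a unit vector, and take $\sigma$ from (P2). The two classifiers disagree wherever $\sigma\rs\ge1/L$ and $0<\sigma\ts<\sin(\min(\theta,\pi/2))/L$. This set has measure at least $c\theta$. Hence $\theta\le C\kappa_0\le1/L$ for a suitable $\kappa_0$.

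\medskip\noindent\textbf{Stage 1.} Let $s=\kappa\sqrt\omega$, $\theta_1=\kappa_1s$ and $\theta_2=\kappa_2\gamma$. Here $\kappa_1,\kappa_2$ are small constants, and $\kappa$ is small compared with them. By Cauchy--Schwarz, accuracy and~\eqref{eq:tail}, the flipped labels change $v\cdot g$ by at most $C\sqrt{\eta s}$. For $\theta\in[\theta_1,1/L]$, Lemma~\ref{lem:labels} gives
\[
v\cdot g\ge c\kappa_1s-C\big(s^2+\gamma+\sqrt{\eta s}+\delta\big)\ge c\kappa_1s/2 .
\]
The last inequality holds because $s$, $\gamma/s$, $\eta/s$ and $\delta/s$ all tend to zero with $c_0$. Thus $\theta(v\cdot g)$ is at least a constant times $\omega$, and the step is productive. By $(\ast)$, the stage ends at an angle at most $2\theta_1$.

\medskip\noindent\textbf{Stage 2.} In a self-training step, $\|g-G_s(w)\|\le2\delta$. Let $\theta\in[\theta_2,2\theta_1]$. Lemma~\ref{lem:missing} applies, and its two error terms satisfy
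\[
\frac{s^2}{\min(\theta,\gamma)}\le\frac{2L\kappa^2}{\kappa_2},\qquad\frac{\gamma\theta/s}{\min(\theta,\gamma)}=\frac{\max(\theta,\gamma)}{s}\le2\kappa_1 .
\]
By our choice of constants, $v\cdot g\ge c\min(\theta,\gamma)-2\delta$. So $\theta(v\cdot g)$ is at least a constant times $\omega^2$, and the step is productive. The stage ends at an angle at most $2\theta_2$.

\medskip\noindent\textbf{Stage 3, part (a).} The scale $s'=\omega/(4L)$ lies in $[\gamma/(2L^2),\gamma/2]$. We take $\kappa_2$ small enough that $2\theta_2\le c_1s'$. Lemma~\ref{lem:inside} then applies whenever $0<\theta\le2\theta_2$. (If $\theta=0$, then $g=0$ and the algorithm outputs $\ws$.) If $\|g\|\le\eps/2$, the lemma gives $\frac34\err(w)\le\eps/2+2\delta$, so $\err(w)\le\eps$.

Otherwise $\|G_{s'}(w)\|\ge\eps/4$. By Cauchy--Schwarz, $\|G_{s'}(w)\|^2\le C\mu(|t|\le s')$, so the lemma gives $C\theta\ge v\cdot G_{s'}(w)\ge c\eps^2$. Hence $\theta(v\cdot g)\ge c\eps^4$ and the step is productive. The angle thus keeps decreasing until the algorithm halts, which happens within $T$ steps.

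\medskip\noindent\textbf{Stage 3, part (b).} Apply Lemma~\ref{lem:missing} at scale $K\omega$, for $\theta\in[K'\omega^2,2\theta_2]$. Its error terms are at most $C(K^2/K'+L/K)\theta$. Taking $K$ large, and then $K'$ large, gives $v\cdot g\ge c\theta$ and $\theta(v\cdot g)\ge\omega^4$. By $(\ast)$, the final angle is at most $2K'\omega^2$.
\end{proof}

\section{Proving the Smoothness Condition}\label{sec:smooth}

A logconcave density need not be continuous. Its slices nevertheless have Lipschitz first moments, because these moments are combinations of logconcave functions. We use the standard fact that an isotropic logconcave density $f$ on $\R^2$ satisfies $f(z)\le Ce^{-c\|z\|}$ everywhere and $f(z)\ge c$ for $\|z\|\le1/9$, with absolute constants~\cite{LV07,KLT09}.

\begin{thm}\label{thm:smooth}
Let $d\ge2$. Let $X\in\R^d$ be logconcave, with $\|\E X\|\le B$ and $B^{-1}I\preceq\mathrm{Cov}(X)\preceq BI$, and let $\nu$ be the law of $x=(X,1)$. Suppose that $\nu(\ws\cdot x>0)$ and $\nu(\ws\cdot x<0)$ are both at least $1/B$. Then $(\nu,\ws)$ has $L$-smooth pancakes, where $L$ depends only on $B$.
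\end{thm}
\begin{proof}
In this proof constants depend only on $B$. For all $a\in\R^{d+1}$ we have $c\|a\|^2\le\E(a\cdot x)^2\le C\|a\|^2$. The fourth moment bound follows from logconcavity.

By Chebyshev's inequality, $(\E\ts)^2\le B\,\mathrm{Var}(\ts)$, so $\mathrm{Var}(\ts)\ge c$. Hence $\ts$ has density at most $C$, and for some constant $c_2$ the events $\ts>2c_2$ and $\ts<-2c_2$ each have probability at least $1/(2B)$. Let $w$ be within a small constant angle of $\ws$. Then $t=w\cdot x$ has variance at least $c$, and the events $t>c_2$ and $t<-c_2$ each have probability at least $1/(4B)$.

Let $v$ be any unit vector. By linear regression on $t$, write
\[
v\cdot x=\alpha+\beta t+\lambda\xi,\qquad|\alpha|,|\beta|,|\lambda|\le C,
\]
where $\xi$ is an affine function of $X$ with mean $0$ and variance $1$ that is uncorrelated with $t$. If $v\perp w$, then $\alpha^2+\lambda^2=\E((v-\beta w)\cdot x)^2\ge c$. Let $f$ be the density of $(t,\xi)$. By the fact above, $f\le Ce^{-c(|t|+|\xi|)}$, which gives (P1).

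The same fact gives $f\ge c$ on a disc of radius $c$ around $(\E t,0)$. Say $\E t\ge0$; the other case is symmetric. The halfplane $\{t<-c_2\}$ has mass at least $1/(4B)$ and $f$ decays exponentially, so this halfplane contains a point of norm at most $C$ at which $f\ge c$. By logconcavity, $f\ge c$ on the convex hull of this point and the disc. The hull contains a square
\[
[-c_3,c_3]\times[\xi_0-c_3,\xi_0+c_3],\qquad|\xi_0|\le C,
\]
for some constant $c_3>0$.

Suppose that $v\perp w$. At one endpoint of $[\xi_0-c_3,\xi_0+c_3]$ we have $|\alpha+\lambda\xi|=|\alpha+\lambda\xi_0|+|\lambda|c_3\ge c$. On the subinterval of length $c_3/2$ at that endpoint, $\alpha+\lambda\xi$ has a fixed sign $\sigma$ and at least half this absolute value. For such $\xi$, and $|t|$ below a small constant, we get $c\le\sigma\,v\cdot x\le C$. This gives (P2).

Finally, let
\[
F_0(t)=\int f(t,\xi)\,d\xi,\qquad F_\pm(t)=\int\big(\pm(\xi-\xi_0)\big)_+\,f(t,\xi)\,d\xi .
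\]
These three functions are logconcave by Pr\'ekopa's theorem, and they take values in $[c,C]$ on $[-c_3,c_3]$. Their logarithms are bounded and concave there, so the functions are $C$-Lipschitz on $[-c_3/2,c_3/2]$. The same then holds for
\[
M(t)=\int(\alpha+\beta t+\lambda\xi)f(t,\xi)\,d\xi=(\alpha+\beta t+\lambda\xi_0)F_0(t)+\lambda\big(F_+(t)-F_-(t)\big).
\]
Thus $|\int_0^s(M(t)-M(-t))\,dt|\le Cs^2$ for $s\le c_3/2$. As $v$ was arbitrary, this is (P3).
\end{proof}

The condition is also preserved under mixing, however many components there are.

\begin{lem}\label{lem:mix}
If each $(\nu_i,\ws)$ has $L$-smooth pancakes and $\nu$ is a mixture of the $\nu_i$, then $(\nu,\ws)$ has $2L$-smooth pancakes.
\end{lem}
\begin{proof}
The moment bound, (P1) and (P3) are preserved by averaging. For (P2), fix $w$ and $v$, and use the sign shared by components of total weight at least $1/2$.
\end{proof}

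\section{Gradients: Distributions to Empirical}\label{sec:emp}

Accuracy is a property of the unlabeled points alone, so the adversary cannot affect it.

\begin{lem}\label{lem:emp}
Suppose that $\E_\mu(v\cdot x)^4\le2L$ for all unit $v$. A sample of $n\ge\mathrm{poly}(D,L,1/\delta)$ points from $\mu$ is $\delta$-accurate with probability at least $0.95$.
\end{lem}
\begin{proof}
The sets $A$ in the definition form a class of VC dimension $O(D)$. Fix a function $\phi$. By Sauer's lemma, there are $n^{O(D)}$ distinct vectors $(\phi(x_i)\one_A(x_i))_{i\le n}$, and each has squared norm at most $\sum_i\phi(x_i)^2$. Symmetrization and the maximal inequality for Rademacher sums give
\[
\E\sup_A\Big|\frac1n\sum_i\phi(x_i)\one_A(x_i)-\E_\mu[\phi\one_A]\Big|=O\Big(\sqrt{\E_\mu\phi^2\cdot D\log n/n}\Big).
\]
Sum this bound over the $O(D^2)$ monomials $\phi$ of degree at most two, and apply Markov's inequality.
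\end{proof}

\section{Applications}\label{sec:app}

We now combine the preceding sections. The following definition is invariant under affine maps.

\begin{defn}
A \emph{$(p,\omega)$-instance} consists of a logconcave density $\nu$ on $\R^d$, $d\ge2$, and a closed slab $S$ between two parallel hyperplanes, such that $\nu(S)=\omega$ and each side of $S$ has probability at least $p$. Points are drawn from $\mu=\nu(\,\cdot\mid S^c)$ and labeled by their side.
\end{defn}

\medskip\noindent\textbf{Logconcave Distributions.} This is the first part of Theorem~\ref{thm:informal}.

\begin{thm}[Error resistance at small margins]\label{thm:main}
For every $p>0$ there is $c>0$ such that the following holds. Consider a $(p,\omega)$-instance with $0<\omega\le c$, under adversarial label noise of rate $\eta\le c\sqrt\omega$. For every $\eps\in(0,1]$, the algorithm, run after whitening the data, uses $\mathrm{poly}(d,1/\omega,1/\eps)$ samples and time. With probability at least $0.9$ it outputs a halfspace with error at most $\eps$ on $\mu$.
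\end{thm}
\begin{proof}
Set aside the first $O(d^2)$ points. Apply to the remaining points the affine map that gives the first ones mean zero and identity covariance, and append a coordinate $1$.

To analyze this map, use coordinates in which $\nu$ is isotropic. By Cauchy--Schwarz and bounded fourth moments, the mean and covariance of $\mu$ are within $O(\sqrt\omega)$ of $0$ and $I$, in Euclidean and operator norm. By Chebyshev's inequality, their empirical versions are within $0.1$ of $0$ and $I$ with probability $0.95$. So after the map, $\nu$ satisfies the hypotheses of Theorem~\ref{thm:smooth} with $B=\max(2,1/p)$, where $\ws$ describes the central hyperplane of $S$.

The remaining points are independent of the map, and at most a $2\eta$ fraction of them is mislabeled. Now apply Lemma~\ref{lem:emp} and Theorem~\ref{thm:det}(a). The convex program in Stage 0 only needs to be solved to additive accuracy $\kappa_0$.
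\end{proof}

\medskip\noindent\textbf{Mixtures.} For mixtures we obtain the same noise tolerance, with exponentially small error.

\begin{thm}
For every $B$ there are $c,C>0$ such that the following holds. Let $\nu$ be any mixture of distributions that satisfy the hypotheses of Theorem~\ref{thm:smooth} with the same $B$ and $\ws$. If $\omega\le c$ and $\eta\le c\sqrt\omega$, then the algorithm of Theorem~\ref{thm:det}(b) uses $\mathrm{poly}(d,1/\omega)$ samples and time, and has error at most $Ce^{-c/\omega}$ with probability at least $0.9$.
\end{thm}
\begin{proof}
Take $\eps=1$. Theorem~\ref{thm:smooth}, Lemmas~\ref{lem:mix} and~\ref{lem:emp}, and Theorem~\ref{thm:det}(b) give $\theta\le C\omega^2$. By~\eqref{eq:coord}, a misclassified point outside $S$ has $|\rs|\ge\gamma\cot\theta\ge c/\omega$. In each component $\rs$ is logconcave with bounded second moment, so this event has probability at most $Ce^{-c/\omega}$.
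\end{proof}

\medskip\noindent\textbf{Unbounded Computation.} There is no statistical obstacle at $\sqrt\omega$. We prove the following in Appendix~\ref{app:stat}.

\begin{thm}\label{thm:stat}
Fix $p>0$ and $\eta<1/2$, and let $\omega$ be as in Theorem~\ref{thm:main}. Then $\mathrm{poly}(d,1/\omega,1/\eps)$ samples from a $(p,\omega)$-instance, under adversarial label noise of rate $\eta$, determine a halfspace with error at most $\eps$ with probability at least $0.9$.
\end{thm}

\section{Hiding the Missing Pancake}\label{sec:lower}

A statistical query algorithm with tolerance $\tau$ accesses the noisy distribution of $(x,\tilde y)$ by adaptively choosing functions $Q(x,\tilde y)\in[-1,1]$. For each one it receives $\E Q$ up to an adversarial error of at most $\tau$. It may output any classifier $f:\R^d\to\{\pm1\}$. All constants in this section are absolute.

\begin{thm}[Optimality of the square root]\label{thm:lower}
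There are $c,C>0$ such that the following holds. Let $d\ge C$ and $C\sqrt\omega\le\eta\le1/4$, and let $m=\lfloor\min(c\,\eta/\sqrt\omega,\ d^{1/3})\rfloor$. Suppose that a statistical query algorithm achieves error at most $0.9\eta$, with probability at least $1/2$, on every $(1/3,\omega)$-instance with $\Pr[\tilde y\ne y]<\eta$. Then it uses tolerance below $d^{-m/8}$ or makes more than $\exp(d^{1/3})$ queries.
\end{thm}

We first show how to cut a gap anywhere in a Gaussian without changing its low moments, in a way that depends smoothly on the position of the gap. Let $\varphi$ be the standard Gaussian density, and set
\[
N=\sqrt{2m+11},\qquad W(a)=(1+a^2/N^2)^{-3/2}.
\]

\begin{lem}\label{lem:hermite}
Let $0\le b\le c/N$. There is a smooth function $h(a,t)$, depending continuously on $b$, such that for every $a\in\R$ the function
\[
t\mapsto\varphi(t)\,\big(1+h(a,t)\big)\,\one\{|t-a|>b\}
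\]
is a probability density with the same first $m$ moments as $\varphi$. Moreover,
\begin{equation}\label{eq:hbound}
|\partial_a^i\partial_t^jh(a,t)|\le C\,b\,W(a)\,N^{i+j+1}\qquad\text{for }i+j\le2 .
\end{equation}
\end{lem}
\begin{proof}
Let $V_k\subset L^2(\R,dt)$ consist of the products of $\varphi$ with polynomials of degree at most $k$. It is spanned by the orthonormal Hermite functions $\psi_0,\dots,\psi_k$, which satisfy $-\psi_l''+t^2\psi_l=(2l+1)\psi_l$. Hence every $F\in V_k$ with $k\le m+5$ satisfies
\[
\|F'\|_2^2+\|tF\|_2^2\le N^2\|F\|_2^2,\qquad\|F\|_\infty^2\le\|F\|_2\|F'\|_2\le N\|F\|_2^2 .
\]
Differentiation and multiplication by $t$ map $V_k$ into $V_{k+1}$. Applying these bounds to $F^{(j)}$ and to $t^3F^{(j)}$, we get
\begin{equation}\label{eq:point}
|F^{(j)}(a)|\le3\,W(a)\,N^{j+1/2}\|F\|_2\qquad\text{for }F\in V_m,\ j\le2 .
\end{equation}
Let $k_a=\sum_{l\le m}\psi_l(a)\psi_l$, so that $\langle F,k_a\rangle=F(a)$ for $F\in V_m$. Then~\eqref{eq:point} says that $\|\partial_a^jk_a\|_2\le3W(a)N^{j+1/2}$. Define a vector in $V_m$ and an operator on $V_m$ by
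\[
\rho_a=\int_{a-b}^{a+b}k_z\,dz,\qquad T_aF=\int_{a-b}^{a+b}F(z)\,k_z\,dz .
\]
The function $W$ changes by at most a constant factor on $[a-b,a+b]$. So for $i\le2$,
\[
\|\partial_a^i\rho_a\|_2\le CbW(a)N^{i+1/2},\qquad\|\partial_a^iT_a\|\le CbN^{i+1}.
\]
Since $bN\le c$, we have $\|T_a\|\le1/2$ and $\|\partial_a^i(I-T_a)^{-1}\|\le CN^i$. Define $h(a,\cdot)=(I-T_a)^{-1}\rho_a$. The product rule gives $\|\partial_a^ih(a,\cdot)\|_2\le CbW(a)N^{i+1/2}$, and~\eqref{eq:point} then gives~\eqref{eq:hbound}. In particular $|h|\le1/2$.

For every $F\in V_m$,
\[
\int_{|t-a|>b}(1+h(a,t))F(t)\,dt-\int F(t)\,dt=\big\langle(I-T_a)h(a,\cdot)-\rho_a,\ F\big\rangle=0 .
\]
Taking $F=t^l\varphi$ for $0\le l\le m$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $x=(u,\bar x)\in\R\times\R^{d-1}$. In every instance the noisy label will be $\tilde y=\sign(u)$.

\medskip\noindent\textbf{The reference distribution.} For a parameter $\theta\in(0,1]$, let $q$ be the density proportional to $e^{-U}$, where
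\[
U(u)=\frac{u^2}2+\sqrt{u^2+N^2\theta^2},\qquad\text{so that}\qquad U''(u)=1+\frac{W(u/\theta)}{N\theta}.
\]
Under $\mu_0$, let $u\sim q$ and let $\bar x$ be an independent standard Gaussian. The second term of $U$ is $1$-Lipschitz and increases with $|u|$. It follows that $q\le1$, that $q\ge c$ on $[-2,2]$, and that $|u|$ is stochastically dominated by the absolute value of a standard Gaussian.

For a unit vector $v\in\R^{d-1}$, let $t=v\cdot\bar x$ and $y_v=\sign(u+\theta t)$. With $\Phi$ the Gaussian distribution function,
\[
\eta_0:=\mu_0(y_v\ne\tilde y)=\E\,\Phi(-|u|/\theta)\in[\arctan(\theta)/\pi,\ 0.8\,\theta].
\]
By continuity we can choose $\theta\in[\eta,4\eta]$ with $\eta_0=0.99\eta$.

\medskip\noindent\textbf{The instances.} Let $b\le c_4\theta/N^4$ for a small constant $c_4$. Define
\[
H_v(x)=h(-u/\theta,\,t),\qquad S_v=\{|u+\theta t|\le\theta b\},\qquad d\mu_v=(1+H_v)\,\one_{S_v^c}\,d\mu_0 .
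\]
By Lemma~\ref{lem:hermite}, $\mu_v$ is a probability measure and $|H_v|\le0.001$. It is obtained from the probability measure $\nu_v$ proportional to $(1+H_v)\mu_0$ by removing the slab $S_v$.

We check that $\nu_v$ is logconcave. Only the $(u,t)$-plane matters. There the Hessian of the negative log-density is $\mathrm{diag}(U'',1)-E$, where $E$ is the Hessian of $\log(1+H_v)$. Writing $W=W(u/\theta)$, the bound~\eqref{eq:hbound} and $bN\le1$ give
\[
|E_{uu}|\le CbWN^3/\theta^2,\qquad|E_{ut}|\le CbWN^3/\theta,\qquad|E_{tt}|\le CbWN^3 .
\]
Since $U''\ge W/(N\theta)$, each of $|E_{uu}|/U''$, $|E_{ut}|/\sqrt{U''}$ and $|E_{tt}|$ is at most $CbN^4/\theta\le1/4$. The Hessian is therefore positive definite.

Under $\mu_0$, the density of $u+\theta t$ lies in $[c,1]$ on $[-1,1]$. So $\nu_v(S_v)$ is a continuous function of $b$ of order $\theta b$, and it does not depend on $v$. At $b=c_4\theta/N^4$ it is at least $c\eta^2/N^4$, which exceeds $\omega$ when the constants in the theorem are chosen suitably. We may thus fix $b$ so that $\nu_v(S_v)=\omega$. Then $\mu_0(S_v)\le2\omega\le0.01\eta$, and each side of the slab has $\nu_v$-probability at least $1/3$. This is a $(1/3,\omega)$-instance with true labels $y_v$ and noise rate at most $1.001\eta_0<\eta$.

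\medskip\noindent\textbf{The queries reveal little.} Choosing unit vectors at random gives a set $\mathcal V$ of size $\exp(c\sqrt d)$ with $|v\cdot v'|\le d^{-1/4}$ for all distinct $v,v'\in\mathcal V$. Let $Z_v=d\mu_v/d\mu_0-1$, so that $|Z_v|\le1$. For fixed $u$, this is a function of $v\cdot\bar x$ that is orthogonal to all polynomials of degree at most $m$. The normalized Hermite polynomials of degree $l$ in $v\cdot\bar x$ and in $v'\cdot\bar x$ have correlation $(v\cdot v')^l$, and those of different degrees are orthogonal. Hence, in $L^2(\mu_0)$,
\[
|\langle Z_v,Z_{v'}\rangle|\le\chi:=d^{-(m+1)/4}.
\]
Since $\tilde y=\sign(u)$, a query is a function $Q$ of $x$ alone, and $\E_{\mu_v}Q-\E_{\mu_0}Q=\langle Q,Z_v\rangle$. Suppose that $J$ vectors $v$ have $|\langle Q,Z_v\rangle|>\sqrt{2\chi}$. Summing with the appropriate signs gives $J\sqrt{2\chi}\le\sqrt{J+J^2\chi}$, so $J\le1/\chi$.

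Now suppose that the algorithm makes at most $\exp(d^{1/3})$ queries, of tolerance at least $d^{-m/8}\ge\sqrt{2\chi}$. Let the oracle answer $\E_{\mu_0}Q$ whenever this answer is valid. Fix the algorithm's random bits, and let $f$ be its output when all answers are of this form. Then it outputs $f$ for all but $\exp(d^{1/3})/\chi=o(|\mathcal V|)$ vectors $v$.

\medskip\noindent\textbf{A fixed classifier is rarely good.} Under $\mu_0$, write $y_v=M(u)+e_v$ with $M(u)=\E[y_v\mid u]$. Then $\E|M|=1-2\eta_0$, so
\[
\mu_0(f\ne y_v)\ge\eta_0-\tfrac12\langle f,e_v\rangle .
\]
Given $u$, each $e_v$ has mean zero and variance at most $4\Phi(-|u|/\theta)$, and distinct $e_v$ have correlation at most $d^{-1/4}$ in absolute value. Applying Cauchy--Schwarz for each $u$, we find that for any $J\ge d^{1/4}$ vectors of $\mathcal V$,
\[
\sum_v\langle f,e_v\rangle\le2\,\E\sqrt{\Phi(-|u|/\theta)}\cdot\sqrt{J+J^2d^{-1/4}}\le C\theta Jd^{-1/8}.
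\]
So for large $d$, all but at most $d^{1/4}$ vectors have $\langle f,e_v\rangle\le0.02\eta$. For these,
\[
\mu_v(f\ne y_v)\ge0.999\,\big(0.98\eta-\mu_0(S_v)\big)>0.9\eta .
\]
The algorithm thus succeeds with probability $o(1)$ for a random $v\in\mathcal V$, a contradiction.
\end{proof}

\begin{remark}
The theorem is a superpolynomial lower bound whenever $\omega\ge1/\mathrm{poly}(d)$ and $\eta/\sqrt\omega\to\infty$, however slowly. Taking $\eta=1/4$ and ignoring the labels, it also shows that finding the slab from unlabeled data has statistical query complexity $d^{\Omega(1/\sqrt\omega)}$ for $d^{-1/2}\le\omega\le c$.
\end{remark}

\appendix
\section{Learning with Unbounded Computation}\label{app:stat}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Whiten as in the proof of Theorem~\ref{thm:main}. Take $n$ large enough that the remaining points are $\delta$-accurate, for a $\delta$ chosen below, and that at most an $\eta'=(\eta+1/2)/2$ fraction of them is mislabeled. Let $\gamma_0=\omega/(2L)\le\gamma$. Output any unit vector $w$ such that
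\begin{enumerate}[label=(\roman*),nosep]
\item no point has $|w\cdot x_i|\le\gamma_0$;
\item each side of $w$ contains at least a $p/2$ fraction of the points;
\item $w$ agrees with more than half of the given labels.
\end{enumerate}
The vector $\ws$ qualifies.

Within each class, $w\cdot x$ is logconcave with variance at most $C$, and it is not constant by (ii). Its distribution function $F$ therefore satisfies the one-dimensional isoperimetric inequality $F'\ge c\min(F,1-F)$~\cite{Bob99}. Integrating from $0$ towards the side of larger mass gives
\[
F(\gamma_0)-F(-\gamma_0)\ge c\,\gamma_0\min\big(F(0),1-F(0)\big).
\]
By (i) and accuracy, the left side is at most $\delta/p$. So each class lies on one side of $w$, up to probability $C\delta/\omega$. Take $\delta=c\,\omega\min(\eps,1-2\eta)$ with $c$ small. By (ii) the two classes lie on different sides, so either $w$ or $-w$ has error at most $C\delta/\omega\le\eps$. In the second case $w$ would agree with at most an $\eta'+C\delta/\omega+2\delta<1/2$ fraction of the given labels, contradicting (iii).
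\end{proof}

\end{document}
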